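# Sharp Converses to Single-Letter Generalization Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much can be lost when a learning algorithm is studied one sample at a time. The channels from the hypothesis to the individual samples always satisfy a relative entropy inequality. Conversely, it is shown that any channels satisfying this inequality are those of an algorithm, once each output is kept with probability $\theta$ and resampled otherwise. The full mutual information of this algorithm is at most the sum of the individual informations. If the information densities are at most $M$, one may take $\theta$ of order $(\log M)/M$. If all hypotheses have probability at least $e^{-H}$, one may take $\theta$ of order $\sqrt{(\log H)/H}$. Both orders are optimal. This gives a single-letter expression for the trade-off between information and generalization, with its exact worst-case order of accuracy. Finally, the loss disappears for the backward Wasserstein bound: in every Polish space, its single-letter maximum equals the expected Wasserstein error of the empirical measure, up to a universal constant.

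## 1 Introduction

Consider a dataset $S=(Z_1,\dots,Z_n)$ of independent samples with law $P$, and an algorithm that returns a hypothesis $W$ with marginal law $\mu$. If $Z\sim P$ is independent of $W$, the expected generalization error under a loss $\ell$ is
$$\overline{\mathrm{gen}}(W,S)=\frac1n\sum_{i=1}^n\mathbb E\big[\ell(W,Z)-\ell(W,Z_i)\big].$$
It depends on the algorithm only through the pairs $(W,Z_i)$.

The bounds of [2, 3] control this quantity with $I(W;S)$, which was replaced in [4] by the individual terms $I(W;Z_i)$. Rodríguez-Gálvez, Bassi, Thobaben, and Skoglund [1] then obtained single-letter bounds based on the Wasserstein distance. These cover the forward channel $P_{W|Z_i}$, the backward channel $P_{Z_i|W}$, and the randomized-subsample setting of [5]. Chaining arguments [6–8] also use coarse descriptions $V$ of the hypothesis. The step that turns individual informations into a rate in $n$ is
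$$\sum_{i=1}^n I(V;Z_i)\le I(V;W)\qquad\text{whenever } S\to W\to V. \tag{1}$$

In [1, Appendix G], a rate–distortion theory of generalization is proposed, and an obstacle is pointed out. A single-letter problem yields channels for the individual samples, and it is unclear how to assemble them into an algorithm. The question studied here is whether (1) is the only obstruction to doing so. If it is, optimizing over channels gives the true worst-case generalization error. If it is not, there are problems on which every argument based on (1) is loose. This question differs from those of [9], on tail bounds, and [10], on gradient descent.

Inequalities like (1) are known as strong data processing and Brascamp–Lieb inequalities [11, 12], and the feasibility of independent signals about a common state is studied in [13]. The closest converse results come from the theory of random processes. Building on the lifting argument of Liu [14], van Handel [15] proved that every subgaussian vector is a conditional expectation of a constant multiple of a Gaussian vector. Liu [16] treated Gaussian couplings under an information constraint. Liu and Zadik [17] proved a version of the Bernoulli theorem [18] for an index with a prescribed law.

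For a general sample law, an empirical process splits into a part controlled by chaining and a part without cancellation [19]. The latter is described by covers of entire datasets [20], which give no criterion in terms of single channels. It is shown here that this part makes the direct analogue of the Gaussian theorem false, and its cost is determined.

The main contributions are the following:

- A converse to (1) for arbitrary and possibly different channels on finite alphabets, which also controls $I(W;S)$ (Theorem 1).
- A single-letter expression for the largest generalization error at a given information budget (Corollary 1).
- An example showing that the factors lost in these results have the optimal order, and can be of order $n$ (Theorem 2).
- A proof that only a constant is lost in the randomized-subsample setting (Corollary 2), and for the backward Wasserstein bound in any Polish space (Theorem 3).

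## 2 Preliminaries

### 2.1 Notation

Relative entropy is written $D$, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between lines. The Wasserstein distance of order one is $\mathbb W$, and $P_n$ is the empirical measure of $S$.

Except in §3.3 and Appendix D, the spaces $\mathcal W$ and $\mathcal Z$ are finite, and $\mu$ and $P$ have full support. An *algorithm* is a coupling of $W\sim\mu$ and $S\sim P^{\otimes n}$.

A *family* is a collection $K=(K_1,\dots,K_n)$ of channels from $\mathcal W$ to $\mathcal Z$ with $\mu K_i=P$. The output of $K_i$ on input $W$ is $Y_i$. Given $W$, it is drawn independently of all other variables. Set
$$k_i(w,z)=\frac{K_i(z|w)}{P(z)},\qquad J(K)=\sum_i I(W;Y_i).$$
For functions $g=(g_i)_{i\le n}$ on $\mathcal W\times\mathcal Z$, write
$$\langle g\rangle_K=\sum_i\mathbb E\,g_i(W,Y_i),\qquad \langle g\rangle_P=\sum_i\mathbb E\,g_i(W,Z).$$
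The collection $g$ is *centered* if $\mathbb E\,g_i(w,Z)=0$ for all $i$ and $w$.

### 2.2 Necessary definitions, remarks, and lemmas

**Definition 1.** A family is *realizable* if $K_i=P_{Z_i|W}$ for all $i$ and some algorithm. It is *consistent* if
$$\sum_{i=1}^n D(\nu K_i\|P)\le D(\nu\|\mu)\quad\text{for every law $\nu$ on $\mathcal W$.}\tag{2}$$
A single channel $K$ is *$n$-consistent* if the family of $n$ copies of $K$ is consistent, that is, if its strong data processing constant at $\mu$ is at most $1/n$.

**Remark 1.** Realizable families are consistent. Indeed, let $Q$ be the image of $\nu$ under $P_{S|W}$, with marginals $Q_i$. Then $\sum_iD(Q_i\|P)\le D(Q\|P^{\otimes n})\le D(\nu\|\mu)$. Similarly, $J(K)\le I(W;S)$. By convexity, the average channel of an algorithm is $n$-consistent and has mutual information at most $I(W;S)/n$.

**Lemma 1.** Let $K$ be consistent, let $V$ be jointly distributed with $W$, and let $Z\sim P$ be independent of $V$. For all functions $u_i$,
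$$\sum_i\mathbb E\,u_i(V,Y_i)\le\min\{I(V;W),J(K)\}+\sum_i\mathbb E\big[e^{u_i(V,Z)}-1\big].$$

*Proof.* The Donsker–Varadhan inequality and $\log x\le x-1$ give the bound with $\sum_iI(V;Y_i)$ as its first term. This sum is at most $J(K)$ by data processing. It is at most $I(V;W)$ by averaging (2) over $\nu=P_{W|V}$. ∎

Two results on random processes are used. For $x,y\in\mathbb R^d$, let $\varphi_t(x,y)=\sum_i\min\{1,(x_i-y_i)^2/t^2\}$.

**Lemma 2** (Liu and Zadik [17, Theorem 2.1]). There is a universal $c_0>0$ such that, for every finitely supported law $\nu$ on $\mathbb R^d$,
$$\sup\mathbb E[\varepsilon\cdot X]\ge c_0\int_0^\infty\inf\big\{I(X;\hat X)+\mathbb E\varphi_t(X,\hat X)\big\}\,dt.$$
The supremum is over couplings of $X\sim\nu$ with a uniform $\varepsilon\in\{\pm1\}^d$. The infimum is over couplings of $X\sim\nu$ and $\hat X\sim\nu$.

**Lemma 3** (Talagrand [21, Theorems 1.2.7 and 5.2.7]). Let $\xi$ be a centered random vector in $\mathbb R^n$ with $\mathbb Ee^{\lambda\cdot\xi}\le e^{\|\lambda\|_2^2}$ whenever $\|\lambda\|_\infty\le1$. Let $E$ have independent coordinates with density $e^{-|x|}/2$. For every bounded $T\subset\mathbb R^n$,
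$$\mathbb E\sup_{u\in T}u\cdot\xi\le C\,\mathbb E\sup_{u\in T}u\cdot E.$$

Here the hypothesis gives Bernstein tails for the increments. The two cited theorems place $\gamma_2(T,\ell_2)+\gamma_1(T,\ell_\infty)$ between the two sides, up to constants.

## 3 Converse Results

The standard setting is treated in §3.1, the randomized-subsample setting in §3.2, and the backward Wasserstein bound in §3.3. Complete proofs are in the appendices.

### 3.1 Standard setting

The cost of realizing a family depends on the upper tail of its information densities, through
$$\Lambda(K)=\inf_{M\ge e}\Big\{\frac{M}{\log M}+\max_w\sum_{i=1}^n\mathbb P\big(\log k_i(w,Y_i)>M\mid W=w\big)\Big\}.$$

**Theorem 1.** There is a universal $c\in(0,1)$ with the following property. Let $K$ be a consistent family and let $\theta=c/\Lambda(K)$. Then there is an algorithm with
$$P_{Z_i|W}=\theta K_i+(1-\theta)P\quad\text{for all }i,\qquad I(W;S)\le\frac{J(K)}{\Lambda(K)}.$$
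Moreover, if $M,H\ge e$ satisfy $k_i\le e^M$ for all $i$ and $\min_w\mu(w)\ge e^{-H}$, then
$$\Lambda(K)\le C\min\Big\{n,\ \frac{M}{\log M},\ \sqrt{\frac{H}{\log H}}\Big\}.\tag{3}$$

The samples are exactly independent, and the channels are matched exactly. Hence one algorithm reproduces, for every loss, a fraction $\theta$ of the generalization error prescribed by $K$.

This leads to the single-letterization asked about in [1]. For a loss $\ell$ and a budget $R\ge0$, define
$$G_n(R)=\max\big\{\overline{\mathrm{gen}}(W,S):\ P_W=\mu,\ I(W;S)\le R\big\},$$
$$G_n^{\rm SL}(R)=\max\big\{\mathbb E[\ell(W,Z)-\ell(W,Y)]:\ P_{Y|W}\text{ is $n$-consistent},\ I(W;Y)\le R/n\big\}.$$
Since $\mu$ fixes the population risk, $G_n$ determines the smallest empirical risk attainable with $R$ nats. The second problem involves one hypothesis and one sample.

**Corollary 1.** Let $\Lambda_*$ be the minimum in (3), evaluated at $M=\max\{e,-\log\min_zP(z)\}$ and $H=\max\{e,-\log\min_w\mu(w)\}$. For every loss and every $R$,
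$$\frac{c}{\Lambda_*}\,G_n^{\rm SL}(R)\le G_n(R)\le G_n^{\rm SL}(R).$$

The upper bound is Remark 1. The lower bound is Theorem 1 applied to $n$ copies of an optimal channel, using $k_i(w,z)\le1/P(z)$.

None of the three terms in (3) can be improved in order.

**Theorem 2.** For every $n\ge2$, there are uniform laws $\mu$ and $P$, a $\{0,1\}$-valued loss, and an $n$-consistent channel $K$ such that

1. $\log|\mathcal Z|\le Cn\log n$ and $\log|\mathcal W|\le Cn^2\log n$;
2. $\mathbb E[\ell(W,Z)-\ell(W,Y)]\ge1/2$;
3. every algorithm, with any output law, has $\overline{\mathrm{gen}}(W,S)\le2/n$.

In particular, $n$ copies of $\theta K+(1-\theta)P$ are realizable only if $\theta\le4/n$, while each term in (3) is $O(n)$.

Appending uninformative channels $K_i=P$ to this example shows that Theorem 1 is also sharp when $n$ is much larger than $\Lambda(K)$.

Theorem 2 limits a whole method of proof. Suppose that the loss is split into pieces depending on auxiliary descriptions of $W$, a change of measure is applied to each sample, and the results are summed with (1). The resulting bound holds for all consistent families. On this problem it is therefore at least $1/2$, whichever descriptions are used, although the true value is at most $2/n$.

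#### 3.1.1 Outline of the proofs

By duality, Theorem 1 compares $\langle f\rangle_K$, for centered $f$, with
$$\Phi(f)=\max_{\text{algorithms}}\Big\{\sum_i\mathbb Ef_i(W,Z_i)-I(W;S)\Big\}\ge0.$$
The first step is a decomposition in the spirit of [17, 19].

**Lemma 4** (Decomposition). Let $f$ be centered and let $\Phi>\Phi(f)$. Then $f=h+r$, where $\langle|r|\rangle_P\le C\Phi$ and
$$|\langle h\rangle_K|\le C\big(\Phi+J(K)\big)\quad\text{for every consistent }K.$$

When the densities are bounded by a constant, this suffices, and the result is a fairly direct consequence of [17]. In general, the estimate $\langle r\rangle_K\le e^M\langle|r|\rangle_P$ loses an exponential factor. The next lemma is the main new ingredient.

**Lemma 5** (Planting). Let $K$ be consistent and let $c_1=10^{-7}$. Let $g\ge0$ vanish outside a set $A$ of triples $(i,w,z)$ on which $k_i(w,z)\ge e^2$. Suppose that either

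- (a) $k\le e^M$ on $A$, where $M\ge e$, and $\theta=c_1(\log M)/M$; or
- (b) $\sum_i\mathbb P((i,w,Y_i)\in A\mid W=w)\le T$ for all $w$, where $T\ge1$, and $\theta=c_1/T$.

Then there is an algorithm whose family $K'$ satisfies
$$\langle g\rangle_{K'}\ge\frac\theta8\langle g\rangle_K,\qquad k'\le2\ \text{ outside }A,\qquad I(W;S)\le10\,\theta J(K).$$

Points drawn from $K$ are inserted into a random set, in decreasing order of $g$. Insertions are balanced by deletions of points that were not planted, so the law of the set never changes. An insertion is refused when it cannot be balanced.

The refused locations are a function of the current set alone. After about $\theta m$ insertions, this set carries $O(\theta Mm)$ nats about $W$. Lemma 1 then bounds the refused fraction by about $\theta M/\log(1/\theta)$, which explains the order $(\log M)/M$. Hiding planted points in a random set is familiar from proofs of the spread lemma [22]. The balanced deletions are what allow all scales of $g$ to share one such set.

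### 3.2 Randomized-subsample setting

In this setting a supersample of $n$ pairs is fixed, and uniform bits $U_i$ select one sample from each pair. Every channel to a uniform bit has density at most $2$, so $\Lambda(K)=e$.

**Corollary 2.** There is a universal $\theta>0$ such that, for every consistent family of channels from $W$ to uniform bits, some coupling of $W$ with a uniform $U\in\{0,1\}^n$ satisfies
$$P_{U_i|W}=\theta K_i+(1-\theta)\,\mathrm{Unif}\{0,1\},\qquad I(W;U)\le J(K).$$

Thus, given the supersample, (2) describes the possible channels up to a constant. The coupling may depend on the whole supersample. Theorem 2 shows that the standard setting has no such description.

### 3.3 Backward channel

Let $(\mathcal Z,\rho)$ be a Polish space and let the loss be $1$-Lipschitz in the sample. The backward bounds of [1, §3.3] then involve $\mathbb E\,\mathbb W(P_{Z_i|W},P)$. By the Kantorovich–Rubinstein duality, the largest generalization error over all such losses and all algorithms is $\mathbb E\,\mathbb W(P_n,P)$. For this problem, single-letterization loses only a constant.

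**Theorem 3.** For every law $P$ with a finite first moment on a Polish space, and every $n$,
$$\mathbb E\,\mathbb W(P_n,P)\ \le\ \sup\ \mathbb E\,\mathbb W(P_{Y|W},P)\ \le\ C\,\mathbb E\,\mathbb W(P_n,P).$$
The supremum is over all pairs $(W,Y)$ such that $Y\sim P$ and $P_{Y|W}$ is $n$-consistent at $P_W$.

There is no assumption on the dimension, the diameter, or the densities. The quantity $\mathbb E\,\mathbb W(P_n,P)$ is the cost in the optimal matching problem, which is usually estimated under geometric assumptions [23, 24]. Theorem 3 gives it a one-sample variational expression in every space.

The proof quantizes $P$ to $n$ random points and applies Lemma 3. It then uses the fact, proved in Lemma 6, that the total matching cost grows at least polynomially in $n$ in every metric space.

## 4 Discussion

Inequality (2) captures the independence of the samples up to the factor in (3), and no better in the worst case. The gap comes from rare sample values that carry much information about the hypothesis. Each can be plausible alone while independent ones contradict each other. Such values are absent in the randomized-subsample setting, and they do not affect the worst case over losses that are Lipschitz in the sample.

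### 4.1 Limitations and future work

**Knowledge of the distribution.** The algorithm of Theorem 1 depends on $P$ and is not claimed to be efficient. Its role is to certify the tightness of bounds.

**Other Wasserstein problems.** Theorem 3 leaves the law of $W$ and the information budget free. Whether the gap remains constant when they are prescribed, or for the forward Wasserstein bound, is not settled here. On finite spaces, Corollary 1 bounds it by $C\Lambda_*$.

## References

[1] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. NeurIPS, 2021.

[2] D. Russo, J. Zou. How much does your data exploration overfit? IEEE Trans. Inf. Theory, 2020.

[3] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[4] Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information based bounds on generalization error. IEEE JSAIT, 2020.

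[5] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[6] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.

[7] R. Zhou, C. Tian, T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. ISIT, 2022.

[8] E. Clerico, A. Shidani, G. Deligiannidis, A. Doucet. Chained generalisation bounds. COLT, 2022.

[9] H. Harutyunyan, G. Ver Steeg, A. Galstyan. Formal limitations of sample-wise information-theoretic generalization bounds. arXiv:2205.06915.

[10] M. Haghifam et al. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

[11] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.

[12] J. Liu, T. Courtade, P. Cuff, S. Verdú. Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260.

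[13] K. He, F. Sandomirskiy, O. Tamuz. Private private information. EC, 2022.

[14] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[15] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[16] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. Preprint, 2026.

[17] J. Liu, I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

[18] W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. Ann. of Math., 2014.

[19] W. Bednorz, R. Martynek. The suprema of infinitely divisible processes. Ann. Probab., 2022.

[20] J. Park, H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. Ann. of Math., 2024.

[21] M. Talagrand. *The Generic Chaining.* Springer, 2005.

[22] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

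[23] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. Combinatorica, 1984.

[24] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.

[25] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[26] E. Giné, J. Zinn. Bootstrapping general empirical measures. Ann. Probab., 1990.

## A Proof of Lemma 4

Throughout, $W'\sim\mu$ is independent of $W$, and $t_0=2/c_0$.

### A.1 Lemma 2 with an information penalty

For a map $x:\mathcal W\to\mathbb R^n$, let $\Phi_x$ be the maximum of $\mathbb E[\varepsilon\cdot x(W)]-I(W;\varepsilon)$ over couplings of $W\sim\mu$ with uniform signs. Set
$$\psi_t(w)=-\log\mathbb Ee^{-\varphi_t(x(w),x(W'))},\qquad\zeta_x(t)=\mathbb E\psi_t(W).$$
The function $\zeta_x$ is nonnegative and nonincreasing. The claim is that
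$$\zeta_x(t_0)+c_0\int_{t_0}^\infty\zeta_x(t)\,dt\le\Phi_x.\tag{4}$$
The proof follows the random-codebook idea used for Gaussians in [16].

Fix $R\ge0$. Draw a codebook of $L=\lceil e^{NR}\rceil$ independent words from $\mu^{\otimes N}$. Apply $x$ to each letter to obtain $x^1,\dots,x^L\in\mathbb R^{nN}$. Given the codebook, couple a uniform index $a\in[L]$ with uniform signs $\varepsilon=(\varepsilon^1,\dots,\varepsilon^N)$ so as to maximize $\mathbb E[\varepsilon\cdot x^a]$.

The selected word $(W_1,\dots,W_N)$ has law $\mu^{\otimes N}$, and $\varepsilon$ is independent of the codebook. Therefore
$$\sum_lI(W_l;\varepsilon^l)\le I(W_1,\dots,W_N;\varepsilon)\le\log L,$$
and so $\mathbb E[\varepsilon\cdot x^a]\le N\Phi_x+\log L$.

Apply Lemma 2 to the empirical law of $x^1,\dots,x^L$. By the Donsker–Varadhan inequality, its integrand is at least
$$-\frac1L\sum_a\log\Big(\frac1L\sum_{a'}e^{-\varphi_t(x^a,x^{a'})}\Big)\ge0.$$
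By Jensen's inequality conditionally on word $a$, the expectation of this expression is at least
$$-\mathbb E\log\big(L^{-1}+e^{-\sum_l\psi_t(W_l)}\big)\ge\mathbb E\min\Big\{NR,\sum_l\psi_t(W_l)\Big\}-\log2.$$
Divide by $N$ and let $N\to\infty$. The law of large numbers and Fatou's lemma give
$$c_0\int_0^\infty\min\{R,\zeta_x(t)\}\,dt\le\Phi_x+R.$$
Choosing $R=\zeta_x(t_0)$ proves (4).

### A.2 From signs to samples

Let $F_i(w;z,z')=(f_i(w,z)-f_i(w,z'))/2$. Let $\omega=(\tilde Z_i,\tilde Z_i')_{i\le n}$ consist of $2n$ independent samples from $P$, independent of $W$. Put $x_\omega(w)=(F_i(w;\tilde Z_i,\tilde Z_i'))_i$.

Given $\omega$, take a coupling that attains $\Phi_{x_\omega}$. Set $Z_i=\tilde Z_i$ if $\varepsilon_i=1$, and $Z_i=\tilde Z_i'$ otherwise. This is an algorithm with $I(W;S)\le I(W;\varepsilon\mid\omega)$. Since $f$ is centered and $W$ is independent of $\omega$, it satisfies $\sum_i\mathbb Ef_i(W,Z_i)=\mathbb E[\varepsilon\cdot x_\omega(W)]$. Hence $\mathbb E\Phi_{x_\omega}\le\Phi$.

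Define
$$d_t(w,w')=\mathbb E_\omega\varphi_t(x_\omega(w),x_\omega(w')),\qquad\zeta(t)=-\mathbb E_W\log\mathbb E_{W'}e^{-d_t(W,W')/2}.$$
The coordinates of $\omega$ are independent, and $e^{-y}\le1-y/2$ on $[0,1]$. Thus $\mathbb E_\omega e^{-\varphi_t}\le e^{-d_t/2}$, and Jensen's inequality gives $\zeta(t)\le\mathbb E\zeta_{x_\omega}(t)$. With $t_j=2^jt_0$, inequality (4) and the monotonicity of $\zeta$ yield
$$\sum_{j\ge0}t_j\zeta(t_j)\le C\Phi.$$

### A.3 The chain

Since $d_t=O(t^{-2})$, there is an $m$ with $t_m\ge2\max|F_i|$ and $t_m\max d_{t_m}\le\Phi$. Given $W=w$, draw $V_0,\dots,V_m$ independently. For $j<m$, the law of $V_j$ is proportional to $\mu(v)e^{-d_{t_j}(w,v)/2}$, and $V_m\sim\mu$. Put
$$R_j=\mathbb ED(P_{V_j|W}\|\mu)+\tfrac12\mathbb Ed_{t_j}(W,V_j).$$
Then $R_j=\zeta(t_j)$ for $j<m$, so $\sum_{j\le m}t_jR_j\le C\Phi$. Also, $I(V_j,V_{j+1};W)\le R_j+R_{j+1}$.

Suppress the arguments $(i,z,z')$. Let $\Delta_j=F(W)-F(V_j)$, and write $[y]_t$ for $y$ clipped to $[-t,t]$. Define $\Xi$ by
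$$F(W)=F(V_m)+[\Delta_0]_{t_0}+\sum_{j<m}[\Delta_{j+1}-\Delta_j]_{3t_j}+\Xi.\tag{5}$$
Since $\Delta_m=[\Delta_m]_{t_m}$, telescoping gives
$$\Xi=\sum_{j<m}\Big([\Delta_{j+1}]_{t_{j+1}}-[\Delta_j]_{t_j}-[\Delta_{j+1}-\Delta_j]_{3t_j}\Big).$$
The $j$-th summand has absolute value at most $6t_j$. It vanishes if $|\Delta_j|\le t_j$ and $|\Delta_{j+1}|\le t_{j+1}$. Therefore $|\Xi|\le9\sum_jt_j\mathbf 1\{|\Delta_j|>t_j\}$.

Average twice (5) over $z'\sim P$, and over the $V_j$ given $W=w$. The left side becomes $f_i(w,z)$. Let $r$ be the contribution of $\Xi$, and let $h=f-r$. Then
$$\langle|r|\rangle_P\le18\sum_jt_j\,\mathbb Ed_{t_j}(W,V_j)\le C\Phi.$$

It remains to bound $\langle h\rangle_K$. Each term of (5) changes sign when $z$ and $z'$ are exchanged, so its average over $z'$ has zero mean under $z\sim P$. In particular, $F(V_m)$ contributes zero, since $V_m$ is independent of $Y_i$.

The function $[\Delta_{j+1}-\Delta_j]_{3t_j}/(3t_j)$ depends on the hypotheses only through $(V_j,V_{j+1})$, and is bounded by one. Its square is at most
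$$\min\{1,\Delta_j^2/t_j^2\}+\min\{1,\Delta_{j+1}^2/t_{j+1}^2\}.$$
Apply Lemma 1 to its average over $z'$, with both signs, using $e^y\le1+y+y^2$ for $|y|\le1$. The corresponding term contributes at most $Ct_j(R_j+R_{j+1})$ to $|\langle h\rangle_K|$.

The same argument with $V=(W,V_0)$ bounds the contribution of $[\Delta_0]_{t_0}$ by $Ct_0(J(K)+R_0)$. Summing these bounds proves the lemma. ∎

## B Proof of Lemma 5

Call $\sigma=(i,z)$ a *site* in row $i$, and let $N=n|\mathcal Z|$ be the number of sites. Write $P_\sigma=P(z)$ and $k(w,\sigma)=k_i(w,z)$. In both cases of the lemma, $\theta\le c_1$.

### B.1 Choice of scales

For $j\in\mathbb Z$, let $A_j=\{2^{-j}\le g<2^{1-j}\}$ and $m_j=\langle\mathbf 1_{A_j}\rangle_K$. Call $j$ *active* if $m_j>0$ and
$$\sum_{l\le j}m_l\le4m_j.\tag{6}$$
The inactive indices contribute at most $\frac14\sum_j2^{-j}\sum_{l\le j}m_l=\frac12\sum_l2^{-l}m_l$ to the sum $\sum_j2^{-j}m_j$. Hence
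$$\sum_{j\text{ active}}2^{-j}m_j\ge\tfrac14\langle g\rangle_K.\tag{7}$$
Set $q_j(w,\sigma)=\theta P_\sigma k(w,\sigma)\mathbf 1_{A_j}(w,\sigma)$.

### B.2 The process

Let $\pi$ be the law of a random set that contains each site independently with probability $p_\sigma=P_\sigma/(16+P_\sigma)$. Note that $P_\sigma/17\le p_\sigma\le P_\sigma/16$.

The state consists of $W\sim\mu$, which never changes, a set $X$ of sites, and a subset of *marked* sites of $X$. Initially $X=X_0\sim\pi$ is independent of $W$, and nothing is marked. There is one stage of $N$ steps for each active $j$, in increasing order.

Before a step of stage $j$, use the current law of the state to define
$$\alpha_\sigma=\mathbb P(\sigma\text{ is marked}\mid X\setminus\{\sigma\}),\qquad\beta_\sigma=\mathbb E\big[q_j(W,\sigma)\mathbf 1\{\sigma\notin X\}\mid X\setminus\{\sigma\}\big].$$
The *blocked* set is $B(X)=\{\sigma:\alpha_\sigma+\beta_\sigma>p_\sigma/2\}$. At each step it is a deterministic function of $X$. Put $\kappa_\sigma=\beta_\sigma/(p_\sigma-\alpha_\sigma)$ for unblocked sites, and $\kappa_\sigma=0$ otherwise. Then
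$$\kappa_\sigma\le\min\{1/2,\ 2\beta_\sigma/p_\sigma\}.$$

The step picks a uniform site $\sigma$ and makes a *proposal* there with probability $q_j(W,\sigma)$, using fresh randomness. If $\sigma$ is blocked, nothing changes. Otherwise:

- if $\sigma\notin X$ and a proposal was made, $\sigma$ is inserted and marked;
- if $\sigma\in X$ is unmarked, it is deleted with probability $\kappa_\sigma$.

The law of $X$ remains $\pi$. Indeed, given $X\setminus\{\sigma\}$ with $\sigma$ unblocked, an insertion has probability $\beta_\sigma$, and a deletion has probability $(p_\sigma-\alpha_\sigma)\kappa_\sigma=\beta_\sigma$.

Each site is visited once per stage on average. Thus, given $W=w$, the expected total number of proposals at $\sigma$ is at most $\theta P_\sigma k(w,\sigma)$. In particular, at all times,
$$\mathbb P(\sigma\in X\mid W=w)\le p_\sigma+\theta P_\sigma k(w,\sigma).\tag{8}$$

During stage $j$, both $\mathbb E\alpha_\sigma$ and $\mathbb E\beta_\sigma$ are at most $\sum_{l\le j}\mathbb Eq_l(W,\sigma)$. Markov's inequality, the identity $\mathbb Ek(W,\sigma)=1$, and (6) give
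$$\mathbb P(\sigma\in B(X))\le68\theta,\qquad\sum_\sigma P_\sigma\,\mathbb P(\sigma\in B(X))\le272\,\theta m_j.\tag{9}$$

### B.3 The information carried by the set

Recall that $I(W;X)=\mathbb ED(P_{X|W}\|\pi)$. By convexity, its increase in one step is at most the average over $\sigma$ of its increase when the chosen site is $\sigma$.

Fix $\sigma$, drop the subscripts, and condition on $W=w$ and on $X\setminus\{\sigma\}$. Nothing changes if $\sigma$ is blocked, so suppose that it is not. The probability $u$ that $\sigma\in X$ becomes
$$u'=u+(1-u)q-v\kappa,$$
where $v\le u$ is the probability that $\sigma$ is present and unmarked. Thus $u/2\le u'\le u+q$ and $1-u'\ge(1-u)/2$.

If $u'\in\{0,1\}$, then $u'=u$. Otherwise, convexity bounds the increase of the binary relative entropy with respect to $p$ by
$$\big((1-u)q-v\kappa\big)\log\frac{u'(1-p)}{p(1-u')}.$$
The deletion term is at most
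$$u\kappa\,\frac{p}{(1-p)u'}\le\frac{2\kappa p}{1-p}\le5\beta.$$
The insertion term vanishes outside $A_j$. On $A_j$ it is at most
$$(1-u)q\Big(\log k+\frac{u+q}{pk}+\log\frac2{1-u}\Big)\le q\log k+17\theta(u+q)+q.$$

These bounds are nonnegative, so they also hold for blocked sites. On $A_j$, inequality (8) and $k\ge e^2$ give $\mathbb E[u+q\mid W=w]\le P_\sigma k/17$. Also, $\mathbb E\beta\le\mathbb Eq$. By the chain rule, the expected increase at $\sigma$ is therefore at most
$$\mathbb E[q(\log k+7)]\le5\,\mathbb E[q\log k].$$

Summing over the steps, throughout stage $j$ and at its end,
$$I(W;X)\le5\theta\sum_{l\le j}\langle\mathbf 1_{A_l}\log k\rangle_K.\tag{10}$$
For $k\ge e^2$ one has $k\log k\le2(k\log k-k+1)$. Hence (10) is at most $10\,\theta J(K)$. In case (a), it is also at most $20\,\theta Mm_j$, by (6).

### B.4 Few proposals are blocked

The claim is that, before every step of stage $j$,
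$$\sum_\sigma P_\sigma\,\mathbb E\big[k(W,\sigma)\mathbf 1_{A_j}(W,\sigma)\mathbf 1\{\sigma\in B(X)\}\big]\le m_j/4.\tag{11}$$

*Case (a).* Let $\lambda=\frac12\log(1/\theta)$. Then $\lambda\ge1$, and $\lambda\ge\frac14\log M$ because $\log M\le\sqrt M$. Apply Lemma 1 with $V=X$ and $u_i(X,z)=\lambda\mathbf 1\{(i,z)\in B(X)\}$. By (9) and (10), the left side of (11) is at most
$$\frac{20\,\theta M+272\sqrt\theta}{\lambda}\,m_j\le\big(80c_1+272\sqrt{c_1}\big)m_j\le m_j/4.$$

*Case (b).* Condition on $W=w$. The probability that an insertion ever occurs is at most $\theta T$.

If the first change is a deletion, it is made from the configuration $X_0$, whose conditional law is $\pi$. At a given step of stage $l$, this has probability at most
$$\frac1N\sum_\sigma p_\sigma\,\mathbb E_\pi\kappa_\sigma\le\frac2N\sum_\sigma\mathbb E\beta_\sigma\le\frac{2\theta m_l}N.$$
Since $\sum_lm_l\le T$, the probability that any change occurs is at most $3\theta T$.

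Moreover, $B(X_0)$ is independent of $W$ and has the law of $B(X)$. By (9),
$$\mathbb P(\sigma\in B(X)\mid W=w)\le68\theta+3\theta T\le1/4,$$
which proves (11).

### B.5 The algorithm

At the end of the process, set $Z_i=z$ if $(i,z)$ is the only site of $X$ in row $i$. Otherwise, draw $Z_i\sim P$ with fresh randomness.

The rows are independent under $\pi$, and the odds $p_\sigma/(1-p_\sigma)$ are proportional to $P_\sigma$. Thus $S\sim P^{\otimes n}$. Moreover, $I(W;S)\le I(W;X)\le10\,\theta J(K)$. No proposals are made outside $A$, so there $\mathbb P(Z_i=z\mid W=w)\le p_\sigma+P_\sigma\le2P_\sigma$.

Call a proposal *good* if its site is unblocked at that step, $X_0$ has no site in its row, and no other proposal is ever made in its row. A good proposal at $(i,z)$ forces $Z_i=z$, since marked sites are never deleted. Each row has at most one good proposal.

Given $W$, the proposals at different steps are independent of each other and of $X_0$. So, conditionally on a given proposal, the last two requirements fail with probability at most $1/16+\theta\le1/4$.

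Stage $j$ makes $\theta m_j$ proposals on average. By (11), at most $\theta m_j/4$ of them are blocked on average, so at least $\theta m_j/2$ are good. By (7),
$$\langle g\rangle_{K'}\ge\frac\theta2\sum_{j\text{ active}}2^{-j}m_j\ge\frac\theta8\langle g\rangle_K.\qquad∎$$

## C Proofs of the theorems from §3.1

### C.1 Proof of Theorem 1

Write $\Lambda=\Lambda(K)$ and $J=J(K)$. Choose $M\ge e$ at which the expression defining $\Lambda$ is at most $2\Lambda$. Fix a centered $f$, a number $\Phi>\Phi(f)$, and the decomposition $f=h+r$ of Lemma 4.

Let $A$ be either $\{e^2\le k\le e^M\}$ or $\{k>e^M\}$, intersected with $\{r>0\}$, and let $g=r\mathbf 1_A$. Lemma 5 applies, through case (a) or (b) respectively, with a parameter $\theta'\ge c_1/(2\Lambda)$. Let $K'$ be the resulting family, and let $I'\le10\,\theta'J$ be the mutual information of its algorithm.

Since $k'\le2$ wherever $r<0$,
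$$\langle r\rangle_{K'}\ge\frac{\theta'}8\langle g\rangle_K-2\langle|r|\rangle_P.$$
By Remark 1, $K'$ is consistent and $J(K')\le I'$. The definition of $\Phi(f)$ and Lemma 4 give
$$\langle r\rangle_{K'}=\langle f\rangle_{K'}-\langle h\rangle_{K'}\le\Phi+I'+C(\Phi+I').$$
Together, these show that $\langle g\rangle_K\le C(\Lambda\Phi+J)$ for both choices of $A$.

The set $\{k<e^2\}$ contributes at most $e^2\langle|r|\rangle_P$ to $\langle r\rangle_K$. Adding the bound on $\langle h\rangle_K$ and letting $\Phi\downarrow\Phi(f)$ yields
$$\langle f\rangle_K\le C_1\big(\Lambda\Phi(f)+J\big)$$
for a universal $C_1>1$.

Set $\theta=1/(C_1\Lambda)$. The last inequality says that
$$\sup_{f\text{ centered}}\ \min_{\text{algorithms}}\Big\{I(W;S)+\theta\langle f\rangle_K-\sum_i\mathbb Ef_i(W,Z_i)\Big\}\le\frac J\Lambda.$$
The algorithms form a compact convex set. The expression is continuous and convex in the coupling, and affine in $f$. By the minimax theorem, one algorithm satisfies the bound for all $f$.

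Taking $f=0$ gives $I(W;S)\le J/\Lambda$. Scaling $f$ shows that $\sum_i\mathbb Ef_i(W,Z_i)=\theta\langle f\rangle_K$ for every centered $f$. This is equivalent to $P_{Z_i|W}=\theta K_i+(1-\theta)P$ for all $i$.

The first two bounds in (3) are immediate from the definition of $\Lambda$. For the third, apply (2) with $\nu=\delta_w$ to obtain
$$\sum_{i,z}P(z)\,(k_i\log k_i-k_i+1)(w,z)\le H.$$
All summands are nonnegative, and $k\log k-k+1\ge kM/2$ when $k>e^M$ and $M\ge e$. Hence $\Lambda\le M/\log M+2H/M$ for every $M\ge e$. Take $M=\max\{e,\sqrt{H\log H}\}$. ∎

### C.2 Proof of Theorem 2

The construction uses pairwise overlapping sets, as in standard integrality gap examples for set packing.

Let $m=2n$ and $q=2n^5$. Let $W$ be a uniform symmetric $m\times m$ matrix with entries in $[q]$, and let $Y$ be a uniformly chosen row of $W$. The law $P$ of $Y$ is uniform on $[q]^m$, and item 1 holds.

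Each independent entry of $W$ lies in at most two rows. Let $\nu_a$ be the law of row $a$ under $\nu$. Convexity and Shearer's inequality for relative entropy with respect to a product measure give
$$D(\nu K\|P)\le\frac1m\sum_{a=1}^mD(\nu_a\|P)\le\frac2mD(\nu\|\mu).$$
Thus $K$ is $n$-consistent.

Let $\ell(w,z)=0$ if $z$ is a row of $w$, and $\ell(w,z)=1$ otherwise. Then $\ell(W,Y)=0$ and $\mathbb E\ell(W,Z)\ge1-m/q^m\ge1/2$, which proves item 2.

Any two rows of a symmetric matrix share a symbol. The probability that some two of the $n$ independent samples share a symbol is at most $\binom n2m^2/q\le1/n$. Outside this event, every matrix has zero loss on at most one sample, so its generalization error is at most $1/n$. This proves item 3.

Finally, an algorithm with channels $\theta K+(1-\theta)P$ has generalization error at least $\theta/2$. Hence $\theta\le4/n$. ∎

## D Proof of Theorem 3

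For the lower bound, take $W=P_n$ and $Y=Z_1$. Then $P_{Z_i|W}=P_n$ for every $i$, and this channel is $n$-consistent by Remark 1.

For the upper bound, let $\|\cdot\|$ be the Kantorovich–Rubinstein norm on signed measures of total mass zero. Put
$$b(n)=\mathbb E\Big\|\sum_{i\le n}(\delta_{Z_i}-P)\Big\|=n\,\mathbb E\,\mathbb W(P_n,P),\qquad b(0)=0.$$
By convexity and Jensen's inequality, multiplying independent centered summands by fixed coefficients in $[0,1]$ cannot increase the expected norm of their sum. In particular, $b$ is nondecreasing.

For a fixed dataset, an optimal coupling of $P$ and $P_n$ gives a *quantizer*. This is a channel $Q$ from $\mathcal Z$ to $[n]$ that maps $P$ to the uniform law and satisfies
$$\int\sum_iQ(i|z)\,\rho(z,Z_i)\,dP(z)=\mathbb W(P_n,P).$$

**Lemma 6.** There is a universal $\alpha\in(0,1)$ such that $b(m)\le2(m/n)^\alpha\,b(n)$ for all $m\le n$.

*Proof.* The proof compares the sample with its bootstrap, in the spirit of [26]. Let $L=\lceil8^9e\rceil$. It suffices to show that $b(m)\le b(n)/2$ for $n=Lm$. Iteration and monotonicity then give the lemma with $\alpha=\log2/\log L$.

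Pass $n$ fresh samples from $P$ through the quantizer, and let $\xi_i$ be the number of outputs equal to $i$. The vector $\xi$ is uniform multinomial and is independent of the dataset. Compare the quantized samples with the fresh ones, and the fresh ones with $P$. The triangle inequality gives
$$\mathbb E\Big\|\sum_i\xi_i(\delta_{Z_i}-P)\Big\|\le2b(n).$$

Let $N=|\{i:\xi_i\ge8\}|$. Conditioning on $\xi$ and reducing the coefficients shows that the left side is at least $8\,\mathbb Eb(N)$.

Now $\mathbb P(\xi_i=8)\ge8^{-8}/e$, so $\mathbb EN\ge8m$. Multinomial coordinates are negatively associated [25], so $\operatorname{Var}N\le\mathbb EN$. Chebyshev's inequality gives $\mathbb P(N\ge m)\ge1/2$. Therefore $4b(m)\le2b(n)$. ∎

Let $E$ be as in Lemma 3, independent of the dataset. Write
$$E_i=\operatorname{sign}(E_i)\int_0^\infty\mathbf 1\{|E_i|>u\}\,du,$$
and let $N_u=|\{i:|E_i|>u\}|$, which has mean $ne^{-u}$. Separate the two signs, and apply Lemma 6 and Jensen's inequality. This gives
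$$\mathbb E\Big\|\sum_iE_i(\delta_{Z_i}-P)\Big\|\le2\int_0^\infty\mathbb Eb(N_u)\,du\le\frac4\alpha\,b(n).\tag{12}$$

Now let $K$ be $n$-consistent, and write $K_w=K(\cdot|w)$. Fix a dataset independent of $(W,Y)$, with quantizer $Q$, and define
$$\xi_i(w)=n\int Q(i|z)\,dK_w(z).$$
Then $\mathbb E\xi_i(W)=1$ and $\sum_i\xi_i=n$. Since $\mathbb EK_W=P$, quantizing $K_W$ has average transport cost $\mathbb W(P_n,P)$. By the triangle inequality,
$$\mathbb E_W\mathbb W(K_W,P)\le2\,\mathbb W(P_n,P)+\frac1n\,\mathbb E_W\Big\|\sum_i(\xi_i(W)-1)(\delta_{Z_i}-P)\Big\|.\tag{13}$$

For $\lambda\in\mathbb R^n$, put $\phi(z)=\sum_i\lambda_iQ(i|z)$. The Donsker–Varadhan formula, $n$-consistency, and Jensen's inequality give
$$\log\mathbb Ee^{\lambda\cdot\xi(W)}=\sup_\nu\Big\{n\int\phi\,d(\nu K)-D(\nu\|P_W)\Big\}\le n\log\int e^\phi\,dP\le\sum_i(e^{\lambda_i}-1).$$
Hence $\xi(W)-\mathbf 1$ satisfies the hypothesis of Lemma 3.

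Apply that lemma to the bounded set of vectors $(f(Z_i)-\int f\,dP)_{i\le n}$, where $f$ ranges over the $1$-Lipschitz functions. The last term of (13) is then at most
$$\frac Cn\,\mathbb E_E\Big\|\sum_iE_i(\delta_{Z_i}-P)\Big\|.$$
Averaging over the dataset and using (12) gives
$$\mathbb E\,\mathbb W(K_W,P)\le\frac{C\,b(n)}n=C\,\mathbb E\,\mathbb W(P_n,P).\qquad∎$$
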